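# THE TANGENTIAL CONE CONDITION ACROSS KNOWN SMOOTH INTERFACES, WITH APPLICATIONS TO INVERSE GROUNDWATER FILTRATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of Hanke's regularizing Levenberg-Marquardt scheme rests on a strong form of the tangential cone condition. For the identification of a diffusivity from $L^2$ head data, this condition is known in Sobolev spaces of continuous coefficients. This paper asks whether it survives when the diffusivity jumps, by an unknown amount, across known smooth closed interfaces.

The answer depends on the flow. Near a zonewise smooth planar diffusivity the condition holds in the zonewise $H^2$ norm, provided that no stagnation point lies on an interface and that the recharge satisfies a sign condition where the flow is tangential. Neither hypothesis can be dropped, and the diffusivity need not be identifiable. Smoother spaces cover higher dimensions, and also interface fluxes with zeros of finite order. Transient flows which cross every interface point at some time are treated in two and three dimensions. In each of these cases the Levenberg-Marquardt scheme is locally regularizing and recovers the contrast across the interfaces at a Hölder rate.

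**Key words.** Tangential cone condition, Levenberg-Marquardt method, parameter identification, discontinuous coefficients, transmission problems.

**AMS subject classifications.** 65J15, 65J20, 35R30, 35R05

**1. Introduction.** The piezometric head $u$ of a steady groundwater flow in an aquifer $\Omega\subset\mathbb R^N$ solves

$$-\operatorname{div}(a\nabla u)=f\quad\text{in }\Omega,\qquad u=\varphi\quad\text{on }\Gamma=\partial\Omega, \tag{1.1}$$

where $f$ is the recharge and $a$ the diffusivity. Let $F:a\mapsto u$ be the associated mapping from a parameter space $\mathcal X$ to the data space $\mathcal Y=L^2(\Omega)$. Iterative methods for recovering $a^\dagger$ from noisy values of $u^\dagger=F(a^\dagger)$ are analyzed by means of the Taylor remainder $R(\tilde a;a)=F(\tilde a)-F(a)-F'(a)(\tilde a-a)$. Hanke [5] proved that his Levenberg-Marquardt scheme is regularizing if $F'$ is locally bounded and

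$$\|R(\tilde a;a)\|_{\mathcal Y}\le C\,\|\tilde a-a\|_{\mathcal X}\,\|F(\tilde a)-F(a)\|_{\mathcal Y} \tag{1.2}$$

for all $a,\tilde a$ in a ball around $a^\dagger$. This strengthens the tangential cone condition of [6], where a small constant takes the place of $C\|\tilde a-a\|_{\mathcal X}$. He also verified (1.2) for $\mathcal X=W^{1,p}(\Omega)$, $p>N$, and thus for $H^2(\Omega)$ when $N\le3$.

Such coefficients are continuous, whereas aquifers consist of zones of different materials. The test example in [5], taken from Carrera and Neuman [2], is piecewise constant. Hanke notes that his theory does not cover it, and that the computed residuals may point to a violation of (1.2). This suggests the following question. *If the zones are known, and the functions in $\mathcal X$ are only required to be regular within each zone, does (1.2) remain true?*

The established techniques do not decide this. With data in the energy norm, estimates like (1.2) are elementary (cf. Hoffmann and Wald [7] for an abstract version), but such data include the gradient of the head. For $L^2$ data, the duality argument of [5] and its extension by Kaltenbacher, Nguyen and Scherzer [8] write the remainder as the image of $F(\tilde a)-F(a)$ under a linear operator of small norm. That operator is unbounded in $L^2$ as soon as $\tilde a/a$ jumps.

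A third technique starts from a stability estimate for the coefficient, cf. de Hoop, Qiu and Scherzer [4] and Kindermann [9]. Stability and identifiability results for (1.1) which admit discontinuities are due to Bonito et al. [1] and to Vainikko and Kunisch [13]. In general, however, the coefficient is not identifiable. If $f=0$ in a simply connected planar domain and $\Psi$ is the stream function, then all coefficients $a^\dagger G(\Psi)$ with $G$ smooth and positive produce the same head.

It will be shown that only one quantity has to be stable, namely the *contrast* $a^+/a^-$ between the two sides of an interface, and that a small Hölder exponent suffices. Throughout, the interfaces are smooth, closed and interior, and $a^\dagger$ is zonewise smooth.

Section 2 contains the reduction to the contrast. Section 3 proves the required stability under geometric assumptions on the flow. The difficulty lies at the points where the flow is tangential, and every source-free lens has such points. The main result, Theorem 3.2, allows tangencies of any order, including whole arcs of streamlines, if there are no stagnation points on the interfaces and the recharge obeys a sign condition. Section 4 gives a converse: if the steady state data miss a change of the contrast at a point which is not stagnant, then the tangential cone condition fails for every constant.

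**2. The Taylor remainder in a zoned aquifer.** Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with smooth boundary. Let $\Sigma\subset\Omega$ be a smooth compact hypersurface without boundary, not necessarily connected, with unit normal $\nu$. The components of $\Omega\setminus\Sigma$ are the *zones*. The trace of $w$ from the side into which $\nu$ points is $w^+$, the other trace is $w^-$, and $[w]=w^+-w^-$.

Write $H^m_\Sigma=H^m(\Omega\setminus\Sigma)$ with norm $\|\cdot\|_m$, so that $\|\cdot\|_0$ is the norm of $L^2(\Omega)$. A function is *zonewise smooth* if it belongs to every $H^m_\Sigma$. The parameter space is the Hilbert space

$$\mathcal X=H^s_\Sigma,\qquad s\in\mathbb N,\quad s>N/2 .$$

Recall that $\|hw\|_m\le c\|h\|_s\|w\|_m$ for $0\le m\le s$.

It is always assumed that $a^\dagger$ is zonewise smooth with a positive lower bound. In the steady state case $f$ is zonewise smooth and $\varphi$ is smooth. The symbol $\mathcal B$ stands for a small open ball around $a^\dagger$ in $\mathcal X$, whose radius will be reduced finitely many times. Constants $c$ do not depend on $a,\tilde a\in\mathcal B$.

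The basic regularity result is that, for $a\in\mathcal B$ and $1\le m\le s$, the solution $w\in H^1_0(\Omega)$ of $-\operatorname{div}(a\nabla w)=\psi+\operatorname{div}G$ satisfies

$$\|w\|_{m+1}\le c\,\big(\|\psi\|_{m-1}+\|G\|_m\big). \tag{2.1}$$

For $a=a^\dagger$ and any $m\ge1$ this is the classical estimate for transmission problems [10, Thms. 4.18 and 4.20]. In particular, $u^\dagger$ is zonewise smooth. For $a\in\mathcal B$ it follows from the contraction principle after adding $(a-a^\dagger)\nabla w$ to $G$.

Given $a\ne\tilde a$ in $\mathcal B$, the following notation will be used:

$$u=F(a),\quad e=F(\tilde a)-F(a),\quad h=\tilde a-a,\quad g=h/a,\quad j=[g].$$

Since $\tilde a^+/\tilde a^--a^+/a^-=(a^+/\tilde a^-)\,j$, the function $j$ measures the change of the contrast.

The derivative $u'=F'(a)h\in H_0^1(\Omega)$ solves $-\operatorname{div}(a\nabla u')=\operatorname{div}(h\nabla u)$. Hence $e$ and $w=R(\tilde a;a)$ are the solutions in $H^1_0(\Omega)$ of

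$$-\operatorname{div}(\tilde a\nabla e)=\operatorname{div}(h\nabla u),\qquad -\operatorname{div}(a\nabla w)=\operatorname{div}(h\nabla e). \tag{2.2}$$

Applying (2.1) to the first equation with $a=a^\dagger$ shows that $F(\mathcal B)$ is bounded in $H^{s+1}_\Sigma$. A second application gives

$$\|e\|_{s+1}\le c\,\|h\|_s \tag{2.3}$$

for all $a,\tilde a\in\mathcal B$. In the same way $\|w\|_{s+1}\le c\|h\|_s^2$, and $F'$ is bounded and Lipschitz continuous on $\mathcal B$.

Now put

$$\kappa=\|h\|_s,\qquad \varepsilon=\|e\|_0,\qquad \mu=(\varepsilon/\kappa)^{1/(s+1)}\le c .$$

The Gagliardo-Nirenberg inequalities [11] in each zone, together with the trace inequality $\|v^\pm\|_{L^2(\Sigma)}^2\le c\|v\|_0\|v\|_1$, turn (2.3) into

$$\|(D^me)^\pm\|_{L^2(\Sigma)}\le c\kappa\,\mu^{s+1/2-m},\qquad \|D^me\|_{L^\infty(\Omega\setminus\Sigma)}\le c\kappa\,\mu^{s+1-m-N/2}. \tag{2.4}$$

Each estimate is valid when its exponent of $\mu$ is positive.

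Finally, let $v\in H^2_\Sigma$ satisfy $[a\partial_\nu v]=0$. Then $[h\partial_\nu v]=j\,a\partial_\nu v$, and integration by parts in each zone yields

$$-\int_\Omega h\nabla e\cdot\nabla v=\int_{\Omega\setminus\Sigma}e\operatorname{div}(h\nabla v)+\int_\Sigma e\,j\,a\partial_\nu v . \tag{2.5}$$

This identity holds for every $e\in H^1_0(\Omega)$. The first integral on the right is the one treated in [5]. The second cannot be bounded by $\|e\|_0$ for arbitrary $e$, so one has to use that $e$ and $j$ come from the same perturbation.

PROPOSITION 2.1. *Let $\vartheta=1/(2s+2)$, and assume that for all $a,\tilde a\in\mathcal B$*

$$\big\|[\tilde a/a]\big\|_{L^\infty(\Sigma)}\le c\,\|\tilde a-a\|_s^{1-\vartheta}\,\|F(\tilde a)-F(a)\|_0^{\vartheta}. \tag{2.6}$$

*Then (1.2) holds in $\mathcal B$.*

*Proof.* In the above notation, (2.6) reads $\|j\|_{L^\infty(\Sigma)}\le c\kappa\mu^{1/2}$. Let $v\in H^1_0(\Omega)$ solve $-\operatorname{div}(a\nabla v)=w$. Then $[a\partial_\nu v]=0$, and $\|v\|_2\le c\|w\|_0$ by (2.1). According to (2.2), the left-hand side of (2.5) equals $\|w\|_0^2$. Therefore, by (2.4),

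$$\|w\|_0\le c\big(\kappa\varepsilon+\|j\|_{L^\infty(\Sigma)}\|e\|_{L^2(\Sigma)}\big)\le c\big(\kappa\varepsilon+\kappa\mu^{1/2}\cdot\kappa\mu^{s+1/2}\big)=2c\,\kappa\varepsilon .\qquad\square$$

**3. Stability of the contrast.** Denote by $q=a\partial_\nu u$ the flux through $\Sigma$, which is the same on both sides, and by $q^\dagger$ the flux for $a^\dagger$. With the tangential gradient $\nabla_\Sigma$ one has

$$(\nabla u)^\pm=\nabla_\Sigma u+(q/a^\pm)\,\nu .$$

The two traces of $\nabla u^\dagger$ therefore vanish at the same points of $\Sigma$. These are the *stagnation points*.

**3.1. The steady state case.** By (2.2) the field $\tilde a\nabla e+g\,a\nabla u$ is divergence free. The continuity of its normal component and (2.4) give

$$j\,q=-[\tilde a\,\partial_\nu e],\qquad \|jq\|_{L^\infty(\Sigma)}\le c\kappa\,\mu^{s-N/2}. \tag{3.1}$$

This controls $j$ away from the *tangency set*

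$$Z=\{x\in\Sigma: q^\dagger(x)=0\}.$$

Near $Z$ the same identity will be read as a transport equation for the coefficient, an idea which goes back at least to Richter [12]. Within the zones it states that

$$\nabla u\cdot\nabla g=(f/a)\,g+z,\qquad z=-a^{-1}\big(\tilde a\Delta e+\nabla\tilde a\cdot\nabla e\big).$$

All terms belong to $H^1_\Sigma$, and their traces satisfy

$$\nabla_\Sigma u\cdot\nabla_\Sigma g^\pm=(f/a)^\pm g^\pm+r^\pm,\qquad r^\pm=z^\pm-\frac{q}{a^\pm}\,(\partial_\nu g)^\pm . \tag{3.2}$$

Two features of (3.2) matter. First, both traces of $g$ are transported by the same field. Second, although $r^\pm$ is not small, the product $jr^\pm$ is, because of (3.1). Subtracting the two equations would leave the uncontrolled source $[f/a]\,g^-$. The following comparison lemma removes it, using one boundary value at each end of a trajectory.

LEMMA 3.1. *Let $g_1,g_2$ be absolutely continuous on $[t_0,t_1]$ with $g_i'=b_ig_i+r_i$, where $|b_i|\le M$ and $t_1-t_0\le L$. Assume that $b_1-b_2$ does not take both signs. Then $d=g_1-g_2$ satisfies*

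$$\max_{[t_0,t_1]}d^2\le4e^{2ML}\Big(d(t_0)^2+d(t_1)^2+2\int_{t_0}^{t_1}|d|\,\big(|r_1|+|r_2|\big)\,dt\Big).$$

*Proof.* By symmetry let $b_1\ge b_2$. Put $r=|r_1|+|r_2|$ and $p=\max(g_1,0)-\max(g_2,0)$. Then $|p|\le|d|$, and almost everywhere

$$p'\ge b_1p+(b_1-b_2)\max(g_2,0)-r\ge-M|p|-r .$$

For $P=\max(p,0)^2$ and $Q=\min(p,0)^2$ this implies

$$P'\ge-2MP-2|d|r,\qquad Q'\le2MQ+2|d|r .$$

Apply Gronwall's inequality to $P$ backwards from $t_1$, and to $Q$ forwards from $t_0$. The sum of the two bounds is

$$p^2=P+Q\le e^{2ML}\Big(d(t_0)^2+d(t_1)^2+2\int_{t_0}^{t_1}|d|\,r\,dt\Big).$$

The same bound holds for the function $\hat p$ formed from $-g_1$ and $-g_2$. Since $d=p-\hat p$, the assertion follows. □

THEOREM 3.2. *Let $s\ge2$ if $N=2$, and $s\ge(N+3)/2$ if $N\ge3$. Assume that*

(i) *there is no stagnation point on $\Sigma$;*

(ii) *there is an open set $U\subset\Sigma$ containing $Z$ such that, for each $a$ in a neighborhood of $a^\dagger$, the function $[f/a]$ does not take both signs on any component of $U$.*

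*Then (2.6) and (1.2) hold in a ball around $a^\dagger$ in $H^s_\Sigma$.*

*Proof.* By (i), $\nabla_\Sigma u^\dagger\neq0$ on $Z$. By compactness there are $q_0,\beta>0$ such that the set $\{|q^\dagger|\le2q_0\}$ lies in $U$ and $|\nabla_\Sigma u^\dagger|\ge2\beta$ on it. In view of (2.3), $q$ and $\nabla_\Sigma u$ depend continuously on $a$ in the maximum norm. Hence, after reducing $\mathcal B$,

$$|q(x)|\le q_0\quad\Longrightarrow\quad x\in U\ \text{ and }\ |\nabla_\Sigma u(x)|\ge\beta . \tag{3.3}$$

Since $s-N/2\ge1$, (3.1) gives $\|jq\|_{L^\infty(\Sigma)}\le c\kappa\mu$. In particular,

$$|j|\le c\kappa\mu\qquad\text{wherever } |q|\ge q_0 . \tag{3.4}$$

Now let $|q(x)|<q_0$. The field $\nabla_\Sigma u$ is continuous on the compact manifold $\Sigma$. Peano's theorem therefore provides an integral curve $\gamma:\mathbb R\to\Sigma$ with $\gamma(0)=x$; uniqueness is not needed. Let $(t_0,t_1)$ be the largest interval around $0$ on which $|q\circ\gamma|<q_0$. There $(u\circ\gamma)'\ge\beta^2$ by (3.3). As $u$ is uniformly bounded, $t_1-t_0\le L$ with $L$ independent of $x$ and $a$.

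Consequently $|q|=q_0$ at both ends of the arc $\gamma([t_0,t_1])$, and (3.4) applies there. The arc lies in one component of $U$, so that $[f/a]$ does not take both signs on it.

Along this arc,

$$\int_{t_0}^{t_1}|z^\pm\circ\gamma|\,dt\le c\kappa\mu^{1/2},\qquad \int_{t_0}^{t_1}|(\partial_\nu g)^\pm\circ\gamma|\,dt\le c\kappa . \tag{3.5}$$

For $N\ge3$ these bounds even hold pointwise. Indeed, $s-1-N/2\ge1/2$, so $g$ and $\tilde a$ are zonewise $C^1$ up to $\Sigma$, and (2.4) bounds $De$ and $D^2e$ by $c\kappa\mu^{1/2}$.

For $N=2$ the arc is traversed once, with speed at least $\beta$. Thus the integrals in (3.5) are dominated by norms in $L^2(\Sigma)$. Here $\|(\nabla g)^\pm\|_{L^2(\Sigma)}\le c\kappa$, and (2.4) gives

$$\|z^\pm\|_{L^2(\Sigma)}\le c\big(\|(D^2e)^\pm\|_{L^2(\Sigma)}+\|(\nabla\tilde a)^\pm\|_{L^2(\Sigma)}\|\nabla e\|_{L^\infty}\big)\le c\kappa\mu^{1/2}.$$

This proves (3.5).

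The functions $g^\pm\circ\gamma$ are absolutely continuous on $[t_0,t_1]$, because $g^\pm\in C^1(\Sigma)$ for $N\ge3$ and $g^\pm\in H^1(\Sigma)$ for $N=2$. By (3.2) they satisfy the assumptions of Lemma 3.1, with coefficients $(f/a)^\pm\circ\gamma$. Let $J=\|j\|_{L^\infty(\Sigma)}$. From (3.5),

$$\int_{t_0}^{t_1}|(jr^\pm)\circ\gamma|\,dt\le c\big(J\kappa\mu^{1/2}+\kappa\|jq\|_{L^\infty(\Sigma)}\big)\le c\big(J\kappa\mu^{1/2}+\kappa^2\mu\big).$$

Lemma 3.1 and (3.4) now show that at every point of $\Sigma$

$$j^2\le c\big(\kappa^2\mu^2+J\kappa\mu^{1/2}+\kappa^2\mu\big).$$

Take the supremum and recall that $\mu\le c$. This gives $J\le c\kappa\mu^{1/2}$, which is (2.6), and Proposition 2.1 completes the proof. □

*Remark.* Assumption (ii) is satisfied in each of the following situations:

- $f$ vanishes near $Z$;
- $[f/a^\dagger]$ has no zero on $Z$;
- $f\ge0$ is continuous across $\Sigma$, and $[a^\dagger]$ has no zero on $Z$.

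For instance, let $\Omega$ be a disk with a concentric circular lens, let $a^\dagger$ be constant in each zone, and take $f=0$ and $\varphi=x_1$. Inside the lens $u^\dagger$ is a nonzero multiple of $x_1$, so the theorem applies with $s=2$. Yet the solutions of $F(a)=u^\dagger$ form an infinite dimensional set.

If the flux has no zero of infinite order, then (i) and (ii) can be traded for smoothness.

THEOREM 3.3. *Let $\ell\ge1$ and $s>N/2+\ell$. Assume that at each point of $Z$ some tangential derivative of $q^\dagger$ of order at most $\ell$ is nonzero. Then (2.6) and (1.2) hold in a ball around $a^\dagger$ in $H^s_\Sigma$.*

*Proof.* By (2.3) and Sobolev's embedding, $a\mapsto q$ is Lipschitz continuous from $\mathcal B$ to $C^{\ell,\lambda}(\Sigma)$ for some $\lambda>0$. Consider the Taylor polynomial of $q$ of degree $\ell$ in geodesic coordinates at $x\in\Sigma$. If $\mathcal B$ is small, the norm of its coefficient vector has a positive lower bound, uniformly in $x$ and $a$.

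All norms on the polynomials of degree at most $\ell$ are equivalent. Hence the maximum modulus of this polynomial on the ball of radius $r\le1$ is at least a fixed multiple of $r^\ell$, while the Taylor remainder is $O(r^{\ell+\lambda})$. So there is $r_0>0$ such that, for $r\le r_0$, each geodesic ball of radius $r$ contains a point where $|q|\ge r^\ell/c$.

The Lipschitz constant of $j$ is at most $c\kappa$. Thus (3.1) implies

$$\|j\|_{L^\infty(\Sigma)}\le c\kappa\big(r^{-\ell}\mu^{s-N/2}+r\big),\qquad 0<r\le r_0 .$$

Choose $r$ as a small fixed multiple of $\mu^{1/2}$, or let $r\to0$ if $\mu=0$. Since $s-N/2-\ell/2>1/2$, this proves (2.6), and Proposition 2.1 applies. □

**3.2. The transient case.** Now let $F(a)=u$ be the solution of

$$u_t-\operatorname{div}(a\nabla u)=f\ \text{ in }(0,T)\times\Omega,\qquad u=\varphi\ \text{ on }(0,T)\times\Gamma,\qquad u(0)=u_0,$$

and let $\mathcal Y=L^2(0,T;L^2(\Omega))$. Assume that $f\in L^2(0,T;H^1_\Sigma)$, that $\varphi$ is smooth on $[0,T]\times\Gamma$, and that $u_0\in H^1(\Omega)$ has trace $\varphi(0)$.

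The operator $-\operatorname{div}(a\nabla\,\cdot\,)$ is selfadjoint and positive in $L^2(\Omega)$. By (2.1), its domain consists of all $v\in H^2_\Sigma\cap H^1_0(\Omega)$ with $[a\partial_\nu v]=0$. Subtract from $u$ a smooth extension of $\varphi$ which vanishes near $\Sigma$. The standard $L^2$ regularity theory for such evolution equations [3] then shows that $u$ is bounded in $L^2(0,T;H^2_\Sigma)$, uniformly for $a\in\mathcal B$, and that $[a\partial_\nu u]=0$ for almost all $t$.

In place of (2.2) one has

$$e_t-\operatorname{div}(\tilde a\nabla e)=\operatorname{div}(h\nabla u),\qquad w_t-\operatorname{div}(a\nabla w)=\operatorname{div}(h\nabla e), \tag{3.6}$$

with zero initial and boundary values. Energy estimates give $\|e\|_{L^2(0,T;H^1)}\le c\kappa$. They also show that $F'$ is bounded and Lipschitz continuous on $\mathcal B$.

For $\chi\in C_0^\infty(0,T)$ write $v_\chi=\int_0^T\chi v\,dt$. It is shown in the next proof that the averaged fluxes $q_\chi$ are continuous on $\Sigma$. If $q^\dagger$ itself is continuous, the hypothesis below just says that water crosses each point of $\Sigma$ at some time.

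THEOREM 3.4. *Let $N\in\{2,3\}$ and $s=2$, and let the data be as above. Assume that for each $x\in\Sigma$ there is $\chi\in C_0^\infty(0,T)$ with $q^\dagger_\chi(x)\ne0$. Then (1.2) holds in a ball around $a^\dagger$ in $H^2_\Sigma$, and in this ball*

$$\big\|[\tilde a/a]\big\|_{L^4(\Sigma)}\le c\,\|\tilde a-a\|_2^{2/3}\,\|F(\tilde a)-F(a)\|_{\mathcal Y}^{1/3}. \tag{3.7}$$

*Proof.* Put $\varepsilon=\|e\|_{\mathcal Y}$, $E=\|e\|_{L^2(0,T;L^2(\Sigma))}$ and $J=\|j\|_{L^4(\Sigma)}$. The time averages solve

$$-\operatorname{div}(a\nabla u_\chi)=f_\chi+u_{\chi'},\qquad -\operatorname{div}(\tilde a\nabla e_\chi)=e_{\chi'}+\operatorname{div}(h\nabla u_\chi).$$

For fixed $\chi$, (2.1) gives $\|u_\chi\|_3\le c$ and then $\|e_\chi\|_3\le c\kappa$. Therefore $q_\chi$ belongs to $C(\Sigma)$ and depends continuously on $a$. By compactness there are finitely many $\chi_i$ for which $\sum_i|q_{\chi_i}|$ has a positive lower bound on $\Sigma$, uniformly for $a$ in a small ball $\mathcal B$.

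As in (3.1), $jq_\chi=-[\tilde a\partial_\nu e_\chi]$. For $N\le3$ the trace maps $H^1_\Sigma$ continuously into $L^4(\Sigma)$. Interpolation between $\|e_\chi\|_0\le c\varepsilon$ and $\|e_\chi\|_3\le c\kappa$ now yields

$$J\le c\sum_i\|e_{\chi_i}\|_2\le c\,\kappa^{2/3}\varepsilon^{1/3},$$

which is (3.7).

Next, (2.5) and Hölder's inequality show that

$$\Big|\int_0^T\!\!\int_\Omega h\nabla e\cdot\nabla v\Big|\le c\,(\kappa\varepsilon+JE)\,\|v\|_{L^2(0,T;H^2_\Sigma)} \tag{3.8}$$

whenever $[a\partial_\nu v]=0$ for almost all $t$. This will be used twice. First let $v$ solve $-v_t-\operatorname{div}(a\nabla v)=w$ with zero final and boundary values. Then $\|v\|_{L^2(0,T;H^2_\Sigma)}\le c\|w\|_{\mathcal Y}$, and (3.6) gives

$$\|w\|_{\mathcal Y}\le c\,(\kappa\varepsilon+JE). \tag{3.9}$$

Second, let $v=u$. The energy identity for $e$ and (3.8) imply $\|e\|^2_{L^2(0,T;H^1)}\le c(\kappa\varepsilon+JE)$. By the trace inequality,

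$$E^4\le c\,\varepsilon^2(\kappa\varepsilon+JE).$$

If $JE>\kappa\varepsilon$, it follows that $E^3\le c\varepsilon^2J$. Moreover, (3.7) and $\varepsilon\le c\kappa$ give $J\le c\kappa^{3/4}\varepsilon^{1/4}$, so that

$$JE\le c\,\varepsilon^{2/3}J^{4/3}\le c\,\kappa\varepsilon .$$

Thus $JE\le c\kappa\varepsilon$ in any case, and (3.9) becomes (1.2). □

**3.3. The Levenberg-Marquardt iterates.** Let $\|u^\delta-u^\dagger\|_{\mathcal Y}\le\delta$, $0<\rho<1$ and $\tau>1/\rho$. The scheme of [5] sets $a_{n+1}=a_n+h_n$, where $h_n$ minimizes

$$\|u^\delta-F(a_n)-F'(a_n)h\|_{\mathcal Y}^2+\alpha_n\|h\|_{\mathcal X}^2 .$$

The parameter $\alpha_n$ is chosen so that the linearized residual has norm $\rho\|u^\delta-F(a_n)\|_{\mathcal Y}$. The output $a^\delta$ is the first iterate whose residual is at most $\tau\delta$.

COROLLARY 3.5. *Under the assumptions of Theorem 3.2, 3.3 or 3.4, let $a_0$ be sufficiently close to $a^\dagger$ in $\mathcal X$. Then the iteration stops after $O(|\log\delta|)$ steps, and $a^\delta$ converges in $\mathcal X$ to a solution of $F(a)=u^\dagger$ as $\delta\to0$. The contrast error*

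$$(a^\delta)^+/(a^\delta)^--(a^\dagger)^+/(a^\dagger)^-$$

*is $O(\delta^{1/(2s+2)})$ in $L^\infty(\Sigma)$ in the steady state case, and $O(\delta^{1/3})$ in $L^4(\Sigma)$ in the transient case.*

*Proof.* The derivative $F'$ is bounded and continuous on $\mathcal B$, and (1.2) holds. Under these hypotheses the first two assertions are Theorems 2.3 and 2.4 of [5], and $a^\delta\in\mathcal B$ by [5, (2.9)]. For the rates, apply (2.6) or (3.7) with $a=a^\dagger$ and $\tilde a=a^\delta$, using $\|F(a^\delta)-u^\dagger\|_{\mathcal Y}\le(\tau+1)\delta$. □

No source condition enters these rates. They hold even when the limit of $a^\delta$ differs from $a^\dagger$.

**4. Invisible changes of the contrast.** This section returns to the steady state problem. Proposition 2.1 shows that a stable contrast is sufficient for (1.2). Conversely, the contrast must be determined by the data, except possibly at stagnation points.

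THEOREM 4.1. *Let $s>N/2$ be any integer. Assume that $F'(a^\dagger)h_0=0$ for some $h_0\in\mathcal X$, and that $[h_0/a^\dagger](x_0)\ne0$ at a point $x_0\in\Sigma$ which is not a stagnation point. Then there are no ball $\mathcal B$ around $a^\dagger$ and no constant $M$ such that*

$$\|R(a^\dagger;a)\|_0\le M\,\|F(a^\dagger)-F(a)\|_0\qquad\text{for all }a\in\mathcal B. \tag{4.1}$$

*Proof.* Suppose that (4.1) holds in a ball, which may be taken small. The assumption on $h_0$ means that $\operatorname{div}(h_0\nabla u^\dagger)=0$ in $\Omega$. This has two consequences. First, $[h_0/a^\dagger]\,q^\dagger=0$, so $q^\dagger$ vanishes near $x_0$. Second, $\hat a=a^\dagger+\sigma h_0\in\mathcal B$ satisfies $F(\hat a)=u^\dagger$ for small $\sigma\ne0$.

Fix such a $\sigma$ and put $h=a^\dagger-\hat a$. Then $j=[h/\hat a]=[(1+\sigma h_0/a^\dagger)^{-1}]$ is nonzero at $x_0$. Let $V\subset\Sigma$ be an open neighborhood of $x_0$ on which $j\neq0$ and $q^\dagger=0$.

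For $k\in\mathcal X$ insert $a=\hat a+\lambda k$ into (4.1), divide by $|\lambda|$, and let $\lambda\to0$. In view of (2.2), the result is

$$\|w\|_0\le M\|e\|_0,\qquad\text{where } e=F'(\hat a)k,\quad -\operatorname{div}(\hat a\nabla w)=\operatorname{div}(h\nabla e),\quad w\in H^1_0(\Omega). \tag{4.2}$$

Let $\omega\in C_0^\infty(V)$. The functions $\omega/(j\hat a^\pm)$ belong to $H^{1/2}(\Sigma)$. By the trace theorem there is $v\in H^2_\Sigma\cap H_0^1(\Omega)$ which vanishes on $\Sigma$ and has these two normal derivatives. In particular $[\hat a\partial_\nu v]=0$, and (2.5) for the coefficient $\hat a$ gives

$$\int_\Sigma e\,\omega=-\int_{\Omega\setminus\Sigma}w\operatorname{div}(\hat a\nabla v)-\int_{\Omega\setminus\Sigma}e\operatorname{div}(h\nabla v).$$

By (4.2), this functional of $e$ is $L^2$-bounded on the range of $F'(\hat a)$. On that range it can therefore be written as $\int_\Omega e\,\xi$ with some $\xi\in L^2(\Omega)$.

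Define $p\in H^1_0(\Omega)$ by

$$\int_\Omega\hat a\nabla p\cdot\nabla\zeta=\int_\Sigma\omega\zeta-\int_\Omega\xi\zeta\qquad\text{for all }\zeta\in H^1_0(\Omega).$$

The right-hand side is of the type admitted in (2.1), with a zonewise smooth field $G$ such that $[G\cdot\nu]=\omega$. Hence $p\in H^2_\Sigma$ and $[\hat a\partial_\nu p]=-\omega$. The choice $\zeta=F'(\hat a)k$ shows that $\int_\Omega k\,\nabla u^\dagger\cdot\nabla p=0$ for all $k\in\mathcal X$. Thus for every $\omega\in C_0^\infty(V)$ there is $p\in H^2_\Sigma$ with

$$\nabla u^\dagger\cdot\nabla p=0\ \text{ a.e. in }\Omega,\qquad [\hat a\partial_\nu p]=-\omega\ \text{ on }\Sigma. \tag{4.3}$$

It remains to show that this is impossible. Extend $\nabla u^\dagger$ smoothly across $\Sigma$ from either side. Near $x_0$ the two resulting fields do not vanish, and on $V$ both coincide with the tangent field $\nabla_\Sigma u^\dagger$. Choose a hypersurface through $x_0$ transversal to this field, with coordinates $y_1,\dots,y_{N-1}$ such that it meets $\Sigma$ in $\{y_{N-1}=0\}$.

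Transporting these coordinates by the two flows gives two coordinate systems $(t^\pm,y^\pm)$ near $x_0$. They agree on $\Sigma=\{y^\pm_{N-1}=0\}$. Fix a small coordinate box whose closure meets $\Sigma$ within $V$.

On the respective halves of the box, $p$ is an $H^2$ function of $y^\pm$ alone, by (4.3). The chain rule gives

$$(\partial_\nu p)^\pm=\sum_{i=1}^{N-1}P_i^\pm(y')\,\partial_\nu y_i^\pm,\qquad y'=(y_1,\dots,y_{N-2}),$$

with square integrable coefficients $P_i^\pm$, which are constants when $N=2$. Consequently, on almost every streamline $y'=\text{const}$ in $\Sigma$ (on the only one if $N=2$), the function $\omega$ is a linear combination of the $2N-2$ functions $\hat a^\pm\partial_\nu y_i^\pm$. These functions do not depend on $\omega$. But within the box $\omega$ can be any of the $2N-1$ linearly independent functions $1,t,\dots,t^{2N-2}$. This is a contradiction. □

The following planar examples show that neither hypothesis of Theorem 3.2 can be omitted, however large $s$ is.

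*Example 1: flow around a lens.* Let $\Omega$ be the disk of radius 2 around the origin, let $\Sigma$ be the unit circle, and let $a^\dagger$ be constant in each zone. In polar coordinates put

$$u^\dagger=\chi(r)\,(r+1/r)\cos\theta,$$

where $\chi$ is smooth, equal to 0 for $r\le1/4$ and to 1 for $r\ge1/2$. The normal derivative of $u^\dagger$ vanishes on $\Sigma$. Hence $u^\dagger$ solves (1.1) with its own boundary values and with $f=-a^\dagger\Delta u^\dagger$, which is supported in $r\le1/2$.

Assumption (ii) holds, and (i) is violated only at the two points $(\pm1,0)$. The indicator function of the outer zone can serve as $h_0$ in Theorem 4.1.

*Example 2: recharge of both signs.* Let $\Sigma$ be a smooth closed curve which contains a segment parallel to the $x_1$-axis, with midpoint $x_0$. Let $b\ge0$ be smooth with $b(x_0)>0$, and let its support be a small disk which meets $\Sigma$ only within this segment. Put $a^\dagger=1+b$ inside $\Sigma$ and $a^\dagger=1$ outside.

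Since $[a^\dagger]\,\nu_1=0$, the function $u^\dagger=x_1$ solves (1.1) with $\varphi=x_1$ and $f=-\partial_1a^\dagger$, taken zonewise. There are no stagnation points, but $[f/a^\dagger]=\pm\partial_1\log(1+b)$ takes both signs on the segment. Theorem 4.1 applies with $h_0=1$.

For an analytic lens with one source-free side, the positive and negative results combine to an exact criterion.

COROLLARY 4.2. *Let $\Sigma$ be connected, and let $\Sigma$ and $q^\dagger$ be real analytic. Assume that in one of the two zones $f$ vanishes and $u^\dagger$ is not constant. Then (1.2) holds near $a^\dagger$ in $H^s_\Sigma$ for some $s$ if and only if $q^\dagger\not\equiv0$.*

*Proof.* If $q^\dagger\not\equiv0$, its zeros have finite order. By compactness these orders are bounded, so Theorem 3.3 applies for large $s$.

If $q^\dagger\equiv0$, let $h_0$ equal $a^\dagger$ in the source-free zone and $0$ in the other. Then $\operatorname{div}(h_0\nabla u^\dagger)=0$ and $[h_0/a^\dagger]=\pm1$. If every point of $\Sigma$ were stagnant, $u^\dagger$ would have the Cauchy data of a constant on $\Sigma$. By unique continuation it would then be constant in the source-free zone, which has been excluded. Hence Theorem 4.1 applies for every $s$. □

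*Remark.* The obstruction disappears if the head is also recorded along the interfaces, with $\mathcal Y=L^2(\Omega)\times H^{-1/2}(\Sigma)$. For $\psi\in L^2(\Omega)$ and $\omega\in H^{1/2}(\Sigma)$, let $v\in H^1_0(\Omega)$ solve $-\operatorname{div}(a\nabla v)=\psi+\omega\delta_\Sigma$. By (2.1), $\|v\|_2\le c(\|\psi\|_0+\|\omega\|_{H^{1/2}(\Sigma)})$. Then (2.2) gives

$$\int_\Omega w\psi+\int_\Sigma w\omega=\int_{\Omega\setminus\Sigma}e\operatorname{div}(h\nabla v)+\int_\Sigma e\,[h\partial_\nu v]\le c\,\|h\|_s\|e\|_{\mathcal Y}\|v\|_2 .$$

With this data space, therefore, (1.2) holds without any assumption on the flow.

**5. Conclusion.** Global $H^2$ regularity of the differential operator is not necessary for Hanke's condition (1.2) with $L^2$ data. For known smooth closed interfaces, the condition follows from a weak Hölder stability of the contrast. This stability has been established under conditions on the exact flow and the recharge along the interfaces. When the steady flow hides a change of the contrast at a point which is not stagnant, no cone constant exists, in however smooth a space $H^s_\Sigma$.

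The smoothness exponents are not claimed to be optimal. In particular, it is not decided here whether $H^2_\Sigma$ can replace $H^3_\Sigma$ in Theorem 3.2 for $N=3$. Interfaces which meet each other or the outer boundary, as in the example of [2], produce corner singularities and are not covered. Finally, Theorem 4.1 rules out the hypothesis of the convergence theory, but it leaves open whether the iteration itself converges in those cases.
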